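# An accelerated directly extended ADMM: each block beyond the second costs exactly one logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two blocks, extrapolation and increasing penalty parameters give the alternating direction method of multipliers (ADMM) an $O(1/K)$ non-ergodic convergence rate. With $p\ge3$ blocks, the direct Gauss–Seidel extension of ADMM may diverge. We show that a suitable extrapolation both stabilizes and accelerates this extension. On every separable convex problem with a Karush–Kuhn–Tucker point and solvable subproblems, the last iterate has objective error and feasibility violation $O((\log K)^{p-2}/K)$. No strong convexity, smoothness, proximal term, backward sweep or back substitution is needed. We then prove a matching lower bound, valid for all blockwise extrapolation weights, penalty parameters and dual steps, including adaptive ones. Hence the optimal rate of the directly extended ADMM is $\Theta((\log K)^{p-2}/K)$. The same arguments give the optimal rates of extrapolated cyclic block minimization and of the extrapolated Dykstra algorithm.

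## 1 Introduction

We study the separable convex program

$$
\min_{x=(x_1,\dots,x_p)}\Big\{F(x):=\sum_{i=1}^p f_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^pA_ix_i=c\Big\}.\tag{1}
$$

Here $p\ge2$, the spaces $\mathcal X_i$ and $\mathcal Z$ are Euclidean, the functions $f_i:\mathcal X_i\to(-\infty,\infty]$ are closed, proper and convex, the maps $A_i:\mathcal X_i\to\mathcal Z$ are linear, and $c\in\mathcal Z$. For $\rho>0$, let

$$
\mathcal L_\rho(x,z):=F(x)-\langle z,Ax-c\rangle+\tfrac\rho2\|Ax-c\|^2 .
$$

A *sweep* from $(v,z,\rho)$ computes, in the order $i=1,\dots,p$,

$$
x_i^+\in\arg\min_{x_i}\ \mathcal L_\rho\big((x_1^+,\dots,x_{i-1}^+,x_i,v_{i+1},\dots,v_p),z\big).\tag{2}
$$

The classical ADMM [9, 11] is the case $p=2$ in which $v$ is the previous iterate and each sweep is followed by a multiplier update. The same scheme with $p\ge3$ is called the directly extended ADMM.

For two blocks, acceleration is well understood. The worst-case non-ergodic rate of the classical method is of order $1/\sqrt K$ [6, 7]. Li and Lin [17] reached the optimal order $1/K$ by combining Nesterov extrapolation with increasing penalties, and Sabach and Teboulle [25] placed this mechanism in a general framework. Halpern-type acceleration also gives the order $1/K$ [6, 27]. Liu, Chen and Bai [22] added semi-proximal terms to the method of [17]. They stress that non-ergodic guarantees matter in sparse and low-rank optimization, where averaging destroys the structure produced by the subproblems.

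For three or more blocks, much less is known. The direct extension often performs well in practice [26], but Chen, He, Ye and Yuan [5] showed that it can diverge. Xu and Wang [28] recently showed that this happens even when $A_3$ is the identity. Convergence has been proved under strong convexity [13, 18], and under error bounds with a small problem-dependent dual step [15]. For general convex problems, Lin, Ma and Zhang [21] obtained an $O(1/\sqrt K)$ guarantee by perturbing the problem.

The usual remedy is to change the method. Examples are Gaussian back substitution [14], proximal Jacobian updates [8], graph splitting [3] and symmetric Gauss–Seidel (sGS) sweeps [19]. Such changes can restore the order $1/K$. For instance, one may rewrite (1) as a two-block problem in a product space and apply [17]. The accelerated multi-block method of [22] uses sGS sweeps. Its analysis requires all but two blocks to be quadratic, together with a curvature condition that absorbs the growth of the sGS proximal terms. The direct extension serves there only as a numerical baseline.

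This leaves a basic question. **How much can extrapolation and increasing penalties achieve for the unmodified sweep (2)?** We determine the answer for every $p$.

- We construct an extrapolation for which the last iterate has error $O((\log K)^{p-2}/K)$ after a prescribed number $K$ of sweeps. Every block may be nonsmooth and merely convex. A version whose parameters depend on neither $K$ nor the data has error $(\log K)^{O(p)}/K$ at every iteration (Theorem 1 and Corollary 1).
- No choice of blockwise extrapolation, penalties and dual steps can improve the order $(\log K)^{p-2}/K$, even if the choice is made with full knowledge of the problem (Theorem 2).

Thus, for fixed $p\ge3$, a structural change of the method is necessary to reach $O(1/K)$, but it saves only logarithmic factors. To our knowledge, both statements are new already for $p=3$.

The penalty schedule, the multiplier update and the auxiliary sequences in our upper bound come from [17], and the treatment of optional proximal terms comes from [22]. The new ingredient is the extrapolation. Its weights decrease along the sweep and fade over dyadic time scales, so that the loss of memory pays for the asymmetry of the Gauss–Seidel order. The dyadic splitting of a triangular sum is the classical device of Rademacher and Menshov. The lower bound reduces the method to a polynomial, as is standard in complexity theory [23]. Here the polynomial has $p-1$ complex variables, and we bound it along an analytic disc, an idea borrowed from pluripotential theory [24].

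Section 2 collects notation and two standard facts. Section 3 presents the algorithm and its rate, and Section 4 proves that the rate is optimal. Section 5 treats cyclic block minimization. Section 6 gives two applications, and Section 7 concludes.

## 2 Preliminaries

For a self-adjoint operator $\mathcal S\succeq0$, write $\|x\|_{\mathcal S}^2:=\langle x,\mathcal Sx\rangle$. The symbol $\log$ denotes the natural logarithm. The Karush–Kuhn–Tucker (KKT) system of (1) is

$$
Ax=c,\qquad A_i^*z\in\partial f_i(x_i),\quad i=1,\dots,p.\tag{3}
$$

If $(x^*,z^*)$ solves (3), then $F^*:=F(x^*)$ is the optimal value and

$$
\Gamma(x):=F(x)-F^*-\langle z^*,Ax-c\rangle\ge0\quad\text{for all }x.\tag{4}
$$

A *dyadic interval of level* $m\ge0$ is a set $\{a2^m+1,\dots,(a+1)2^m\}$ with an integer $a\ge0$. A dyadic interval $I$ of positive level has a left half $I^-$ and a right half $I^+$. For integers $1\le l<k$, there is exactly one dyadic interval $I$ with $l\in I^-$ and $k\in I^+$. We denote its level by $m(k,l)$.

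The next two lemmas are used only for the lower bound. For $h>0$, let $\mu_h$ be the probability measure on $\mathbb R$ with density $h/(\pi(h^2+y^2))$.

**Lemma 1.** *Let $\varphi$ be holomorphic near the half-plane $\{\operatorname{Re}u\ge0\}$ and satisfy $|\varphi(u)|\le C(1+|u|)^N$ there, for some $C$ and some integer $N\ge0$. Then*

$$
\log|\varphi(h)|\le\int\log|\varphi(\mathrm iy)|\,d\mu_h(y).
$$

*Proof.* For bounded $\varphi$, this is Jensen's inequality for the half-plane [10, Chapter II]. In general, apply it to $\varphi(u)/(1+\varepsilon u)^N$, use $|1+\mathrm i\varepsilon y|\ge1$, and let $\varepsilon\downarrow0$. ∎

**Lemma 2** (see [1]). *If $\mu$ is a probability measure on $\mathbb R$ and $\psi:\mathbb R\to\mathbb R^n$ is bounded and measurable, then $\int\psi\,d\mu$ is a convex combination of finitely many values of $\psi$.*

## 3 An accelerated directly extended ADMM

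The sweep (2) does not use $v_1$, so only the blocks $2,\dots,p$ are extrapolated. Each of them receives its own sequence of weights.

**Definition 1.** Positive nonincreasing sequences $(\omega_i(m))_{m\ge0}$, $i=2,\dots,p$, are *admissible* if, with $d_i(m):=\omega_i(m-1)-\omega_i(m)$,

$$
\sum_{i=2}^p(i-1)\,\omega_i(0)\le1
\qquad\text{and}\qquad
\omega_i(m)^2\le d_i(m)\,d_{i-1}(m)\quad(i\ge3,\ m\ge1).\tag{5}
$$

Explicit choices are given in Corollary 1.

---

**Algorithm 1.** Accelerated directly extended ADMM for problem (1)

**Input:** $x^0$, $z^0$, $\lambda>0$, $\tau\in(0,1)$, admissible weights, and self-adjoint operators $\mathcal S_i\succeq0$, which may all be zero.

**For** $k=1,2,\dots$:

1. Set $t_k:=1+(k-1)(1-\tau)$. For $i=2,\dots,p$, set
$$
v_i^k:=\Big(1-\frac1{t_k}\Big)x_i^{k-1}+\frac1{t_k}\Big(x_i^0+\sum_{l=1}^{k-1}\omega_i\big(m(k,l)\big)\,t_l\,(x_i^l-v_i^l)\Big).\tag{6}
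$$
2. For $i=1,\dots,p$, compute
$$
x_i^k\in\arg\min_{x_i}\ \mathcal L_{\lambda t_k}\big((x_1^k,\dots,x_{i-1}^k,x_i,v_{i+1}^k,\dots,v_p^k),z^{k-1}\big)+\tfrac12\|x_i-x_i^{k-1}\|_{\mathcal S_i}^2 .
$$
3. Set $z^k:=z^{k-1}-\tau\lambda(Ax^k-c)$.

---

We assume that the minima in Step 2 are attained. This holds whenever $A_i^*A_i+\mathcal S_i\succ0$ for all $i$, and the analysis needs the $\mathcal S_i$ for no other purpose. Put $\mathcal S:=\operatorname{Diag}(\mathcal S_1,\dots,\mathcal S_p)$.

**Remark 1.** For $p=2$, the weights $\omega_2\equiv1$ are admissible, and (6) becomes

$$
v_2^{k+1}=x_2^k+\frac{t_k-1}{t_{k+1}}(x_2^k-x_2^{k-1}).
$$

Algorithm 1 is then the two-block method of [22], and that of [17] if $\mathcal S=0$.

For general $p$, the history in (6) need not be stored. The set $\{1,\dots,k-1\}$ is the disjoint union of the halves $I^-$ for which $k\in I^+$, and the weight is constant on each of them. It therefore suffices to keep $O(\log k)$ partial sums per block and to merge them as in a binary counter.

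The analysis rests on the following inequality, which holds for arbitrary vectors.

**Lemma 3.** *Let the weights be admissible, and let $J\ge0$ be an integer with $K\le2^J$. Take any $\xi_i,e_i^k\in\mathcal Z$ for $2\le i\le p$ and $1\le k\le K$, and define*

$$
b_i^k:=\sum_{j=2}^ie_j^k,\qquad
u_i^k:=\xi_i+e_i^k+\sum_{l<k}\omega_i\big(m(k,l)\big)e_i^l .
$$

*Then*

$$
\sum_{k=1}^K\Big(\frac12\|b_p^k\|^2-\sum_{i=2}^p\langle b_i^k,u_i^k\rangle\Big)\le\sum_{i=2}^p\frac{\|\xi_i\|^2}{2\,\omega_i(J)}.\tag{7}
$$

*Proof.* Setting $e_i^k=0$ for $k>K$, we may assume $K=2^J$. Put $b_1^k:=0$ and $I_0:=\{1,\dots,2^J\}$. For a dyadic interval $I\subseteq I_0$ of level $m$, define

$$
b_i(I):=\sum_{k\in I}b_i^k,\qquad V(I):=\frac12\sum_{i=2}^p\omega_i(m)\|b_i(I)\|^2 .
$$

We first treat the terms involving a single time index. We have $e_i^k=b_i^k-b_{i-1}^k$ and $\|b_i^k\|^2\le(i-1)\sum_{j=2}^p\|e_j^k\|^2$. The first condition in (5) therefore gives

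$$
\sum_{i=2}^p\langle b_i^k,e_i^k\rangle-\frac12\|b_p^k\|^2=\frac12\sum_{i=2}^p\|e_i^k\|^2\ge V(\{k\}).\tag{8}
$$

Next, group the pairs $l<k$ according to the interval $I$ with $l\in I^-$ and $k\in I^+$. This yields

$$
\sum_{i=2}^p\sum_{l<k}\omega_i\big(m(k,l)\big)\langle b_i^k,e_i^l\rangle=\sum_I T(I),
$$

where $I$ runs over the dyadic subintervals of $I_0$ of level $m\ge1$, and

$$
T(I):=\sum_{i=2}^p\omega_i(m)\big\langle b_i(I^+),\,b_i(I^-)-b_{i-1}(I^-)\big\rangle .
$$

Expanding $b_i(I)=b_i(I^-)+b_i(I^+)$, we find

$$
\begin{aligned}
T(I)-V(I)+V(I^-)+V(I^+)
={}&\frac12\sum_{i=2}^pd_i(m)\big(\|b_i(I^+)\|^2+\|b_i(I^-)\|^2\big)\\
&-\sum_{i=3}^p\omega_i(m)\big\langle b_i(I^+),b_{i-1}(I^-)\big\rangle .
\end{aligned}
$$

The right-hand side is nonnegative, because the second condition in (5) implies

$$
\omega_i(m)\big\langle b_i(I^+),b_{i-1}(I^-)\big\rangle\le\tfrac12d_i(m)\|b_i(I^+)\|^2+\tfrac12d_{i-1}(m)\|b_{i-1}(I^-)\|^2 .
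$$

Summing over $I$ and telescoping gives

$$
\sum_IT(I)\ge V(I_0)-\sum_{k=1}^KV(\{k\}).\tag{9}
$$

By (8) and (9), the left-hand side of (7) is at most

$$
-\sum_{i=2}^p\Big(\langle b_i(I_0),\xi_i\rangle+\frac{\omega_i(J)}2\|b_i(I_0)\|^2\Big).
$$

Completing the squares proves (7). ∎

**Theorem 1.** *Let $(x^*,z^*)$ solve (3), and let $\{(x^k,z^k)\}$ be generated by Algorithm 1. For $K\ge1$, put $J:=\lceil\log_2K\rceil$ and define $\Delta\ge0$ by*

$$
\Delta^2:=\frac{\|z^0-z^*\|^2}{\lambda^2}+\frac{\|x^0-x^*\|_{\mathcal S}^2}{\lambda}+\sum_{i=2}^p\frac{\|A_i(x_i^0-x_i^*)\|^2}{\omega_i(J)} .
$$

*Then*

$$
\|Ax^K-c\|\le\frac{2\Delta}{t_K},\qquad
-\frac{2\|z^*\|\Delta}{t_K}\le F(x^K)-F^*\le\frac{2\|z^*\|\Delta+\frac\lambda2\Delta^2}{t_K}.\tag{10}
$$

*Proof.* For $k\ge1$, define

$$
r^k:=Ax^k-c,\quad \hat x^k:=t_kx^k-(t_k-1)x^{k-1},\quad \hat r^k:=A\hat x^k-c,\quad \hat z^k:=z^{k-1}-\lambda t_kr^k,
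$$

and put $\hat z^0:=z^0$. Since $t_1=1$ and $t_k-1=t_{k-1}-\tau$ for $k\ge2$, Step 3 gives

$$
\hat z^k=\hat z^{k-1}-\lambda\hat r^k\qquad(k\ge1).\tag{11}
$$

We use the notation of Lemma 3, including $b_1^k=0$, with

$$
\xi_i:=A_i(x_i^0-x_i^*),\qquad e_i^k:=t_kA_i(x_i^k-v_i^k).\tag{12}
$$

The extrapolation rule (6) then implies

$$
A_i(\hat x_i^k-x_i^*)=u_i^k\qquad(i\ge2).\tag{13}
$$

The optimality condition of the $i$-th subproblem is

$$
A_i^*g_i^k-\mathcal S_i(x_i^k-x_i^{k-1})\in\partial f_i(x_i^k),\qquad g_i^k:=\hat z^k+\lambda(b_p^k-b_i^k).
$$

Hence, for every $y\in\operatorname{dom}F$,

$$
\Gamma(x^k)-\Gamma(y)\le\sum_{i=1}^p\langle g_i^k-z^*,A_i(x_i^k-y_i)\rangle-\langle\mathcal S(x^k-x^{k-1}),x^k-y\rangle .
$$

Add this inequality for $y=x^*$ to $t_k-1$ times the inequality for $y=x^{k-1}$. The latter is omitted when $k=1$. We obtain

$$
\begin{aligned}
t_k\Gamma(x^k)-(t_k-1)\Gamma(x^{k-1})\le{}&\sum_{i=1}^p\langle g_i^k-z^*,A_i(\hat x_i^k-x_i^*)\rangle\\
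&-\langle\mathcal S(x^k-x^{k-1}),\hat x^k-x^*\rangle .
\end{aligned}\tag{14}
$$

Because $\hat x^k=x^k+(t_k-1)(x^k-x^{k-1})$ and $t_k\ge1$, the term on the second line is at most

$$
\tfrac12\|x^{k-1}-x^*\|_{\mathcal S}^2-\tfrac12\|x^k-x^*\|_{\mathcal S}^2 .
$$

By (13), the sum on the first line equals

$$
\langle\hat z^k-z^*,\hat r^k\rangle+\lambda\langle b_p^k,\hat r^k\rangle-\lambda\sum_{i=2}^p\langle b_i^k,u_i^k\rangle .
$$

Moreover, (11) and Young's inequality give

$$
\begin{aligned}
\langle\hat z^k-z^*,\hat r^k\rangle&=\frac{\|\hat z^{k-1}-z^*\|^2-\|\hat z^k-z^*\|^2}{2\lambda}-\frac\lambda2\|\hat r^k\|^2,\\
\lambda\langle b_p^k,\hat r^k\rangle&\le\frac\lambda2\|\hat r^k\|^2+\frac\lambda2\|b_p^k\|^2 .
\end{aligned}
$$

Now sum (14) over $k=1,\dots,n$, where $n\le K$, and apply Lemma 3. The result is

$$
t_n\Gamma(x^n)+\tau\sum_{k=1}^{n-1}\Gamma(x^k)+\frac1{2\lambda}\|\hat z^n-z^*\|^2\le\frac\lambda2\Delta^2 .\tag{15}
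$$

By (4), it follows that $\|\hat z^n-z^*\|\le\lambda\Delta$ for $0\le n\le K$. Step 3 can be written as

$$
z^n=\Big(1-\frac\tau{t_n}\Big)z^{n-1}+\frac\tau{t_n}\hat z^n,
$$

which is a convex combination. Thus $\|z^n-z^*\|\le\lambda\Delta$ as well. Since $\lambda t_Kr^K=z^{K-1}-\hat z^K$, the feasibility bound follows. Finally, $F(x^K)-F^*=\Gamma(x^K)+\langle z^*,r^K\rangle$, so (4) and (15) give the objective bounds. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, the following statements hold.*

**(a)** *Fix $K$, and put $J:=\lceil\log_2K\rceil$, $\delta:=p/(J+2p)$ and*

$$
\omega_i(m):=\tfrac12\,\delta^{2(i-2)}(1+\delta)^{-m},\qquad L:=\sqrt2\,e^{p/2}\Big(2+\frac Jp\Big)^{p-2}.\tag{16}
$$

*These weights are admissible and satisfy $\omega_i(J)\ge L^{-2}$. If $\lambda=\lambda_0/L$ with a fixed $\lambda_0>0$, then*

$$
|F(x^K)-F^*|+\|Ax^K-c\|=O\Big(\frac{(\log K)^{p-2}}K\Big).
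$$

**(b)** *For $\varepsilon\in(0,1]$, the weights $\omega_i(m):=\frac12\varepsilon^{i-2}(m+2)^{-2(i-2)-\varepsilon}$ are admissible. For any fixed $\lambda$ and $\tau$, the resulting single sequence of iterates satisfies*

$$
\|Ax^K-c\|=O\Big(\frac{(\log K)^{p-2+\varepsilon/2}}K\Big),\qquad
|F(x^K)-F^*|=O\Big(\frac{(\log K)^{2(p-2)+\varepsilon}}K\Big).
$$

*If the solution set of (1) is bounded, the distance from $x^K$ to it tends to zero.*

*Proof.* In both cases $\omega_i(0)\le\frac12\,4^{-(i-2)}$, so $\sum_i(i-1)\omega_i(0)\le8/9$.

In case (a), $d_i(m)=\delta\,\omega_i(m)$ and $\omega_i=\delta^2\omega_{i-1}$. Hence the second condition in (5) holds with equality. Also $(1+\delta)^J\le e^p$, which gives $\omega_i(J)\ge L^{-2}$. Thus $\Delta=O(L)$ and $\lambda\Delta^2=O(L)$, and (10) applies.

In case (b), put $n_i:=2(i-2)+\varepsilon$. Convexity of $t\mapsto t^{-n_i}$ gives $d_i(m)\ge n_i\omega_i(m)/(m+2)$. For $i\ge3$, we have $n_in_{i-1}\ge\varepsilon$ and $\omega_i(m)/\omega_{i-1}(m)=\varepsilon/(m+2)^2$. This proves (5), and the rates follow from (10).

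For the last assertion, consider the closed convex function $F(x)+(\|z^*\|+1)\|Ax-c\|$. By (4), its minimizers are exactly the solutions of (1), and $\{x^K\}$ is a minimizing sequence. If the minimizers form a bounded set, all its level sets are bounded. Then $\{x^K\}$ is bounded and every cluster point is a solution. ∎

**Remark 2.** The derivation of (15) is also valid for $\tau=1$. In that case the penalty is constant and the dual step length is one, so for $\mathcal S=0$ the method differs from the classical direct extension only in the starting point of each sweep. Since $\lambda\sum_{k\le K}r^k=z^0-z^K$, the bounds (10) then hold for the average $\frac1K\sum_{k\le K}x^k$, with $t_K$ replaced by $K$.

## 4 Optimality of the convergence rate

We now show that the logarithms cannot be removed by any other choice of parameters.

**Definition 2.** Given iterates $x^0,\dots,x^k$, let

$$
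\mathcal H^k:=\prod_{i=1}^p\operatorname{aff}\{x_i^0,\dots,x_i^k\}.
$$

A *sweep method* obtains $x^k$ by a sweep (2) from $(v^k,w^k,\rho_k)$, where

$$
v^k\in\mathcal H^{k-1},\qquad w^k\in z^0+\operatorname{span}\{Ax-c:x\in\mathcal H^{k-1}\},\qquad\rho_k>0 .
$$

After $K$ sweeps, it returns a point $\bar x^K\in\mathcal H^K$. All these choices may depend arbitrarily on the problem and on $K$.

The class contains the direct extension with any penalty and dual step rules, and Algorithm 1 with $\mathcal S=0$. It also allows Nesterov, Halpern and Anderson acceleration, restarts and averaged outputs, with different coefficients in different blocks. It does not allow modified subproblems or corrections, such as back substitution, that mix the blocks.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $p\ge2$, $K\ge1$ and $R>0$, there is an instance of (1) with $f_i\equiv0$, $c=0$ and injective $A_i$, and a point $x^0$ with $\sum_i\|A_ix_i^0\|^2=R^2$, such that every sweep method started from $(x^0,z^0=0)$ satisfies*

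$$
\|A\bar x^K-c\|\ge\frac{c_0R}{pK}\Big(1+\frac{\log K}{10p}\Big)^{p-2}.\tag{17}
$$

Note that $(0,0)$ is a KKT point of this instance. The instance will be a direct sum of small problems over $\mathbb C$, regarded as real problems. They are indexed by the set $\mathcal C$ of all $s=(s_2,\dots,s_p)\in\mathbb C^{p-1}$ such that

$$
s_2\in(0,\infty),\qquad \operatorname{Re}s_j>0,\qquad(\operatorname{Im}s_j)^2\le\operatorname{Re}s_{j-1}\operatorname{Re}s_j\quad(3\le j\le p).\tag{18}
$$

For $s\in\mathcal C$, define $\beta_1:=1$ and

$$
\beta_j:=\frac{\beta_{j-1}}{1+s_j},\qquad\sigma_j:=\beta_{j-1}-\beta_j=s_j\beta_j\qquad(2\le j\le p).\tag{19}
$$

Put $\sigma(s):=(\sigma_2,\dots,\sigma_p)$. Observe that $0<|\beta_j|\le|\beta_{j-1}|\le1$. We write $[z]_1$ for the first coordinate of $z\in\mathbb C^2$.

**Proposition 1.** *For each $s\in\mathcal C$, there are nonzero vectors $a_1,\dots,a_p\in\mathbb C^2$ with first coordinates $0,\sigma_2,\dots,\sigma_p$ such that*

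$$
\frac{|\sigma_p|^2}{\|a_p\|^2}\ge\frac{\operatorname{Re}s_p}{1+\operatorname{Re}s_p}.\tag{20}
$$

*Moreover, for the problem with $\mathcal X_j=\mathbb C$, $f_j\equiv0$, $A_jx_j=x_ja_j$ and $c=0$, the sweep from $(v,z,\rho)$ gives*

$$
x_j^+=v_j-\eta\quad(2\le j\le p),\qquad\text{where}\quad\eta:=[Av-z/\rho]_1 .\tag{21}
$$

*Proof.* We construct numbers $\gamma_1=0,\gamma_2,\dots,\gamma_p\in\mathbb C$ such that, for $j\ge2$,

$$
|\gamma_j|^2-\gamma_{j-1}\overline{\gamma_j}=|\beta_j|^2s_j,\qquad|\gamma_j|^2\ge|\beta_j|^2\operatorname{Re}s_j .\tag{22}
$$

Take $\gamma_2:=|\beta_2|\sqrt{s_2}$. For $j\ge3$, write $|\beta_j|^2s_j=X+\mathrm iY$. By (18), the inequality $|\beta_j|\le|\beta_{j-1}|$, and (22) for $j-1$, we have $\gamma_{j-1}\ne0$ and $Y^2\le|\gamma_{j-1}|^2X$. The quadratic

$$
\theta\mapsto(\theta-X)^2+Y^2-|\gamma_{j-1}|^2\theta
$$

is therefore nonpositive at $X$, so it has a root $\theta\ge X$. Define $\overline{\gamma_j}:=(\theta-X-\mathrm iY)/\gamma_{j-1}$. Then $|\gamma_j|^2=\theta$, and (22) follows.

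Now put $q_j:=(\beta_j,\gamma_j)$, $a_1:=(0,1)$, and $a_j:=q_{j-1}-q_j$ for $j\ge2$. The Hermitian product of $a_j$ and $q_j$ is

$$
\sigma_j\overline{\beta_j}+(\gamma_{j-1}-\gamma_j)\overline{\gamma_j}=0
$$

by (19) and (22). In particular, $|\gamma_{p-1}-\gamma_p|=|\sigma_p||\beta_p|/|\gamma_p|$. Hence

$$
\|a_p\|^2=|\sigma_p|^2\Big(1+\frac{|\beta_p|^2}{|\gamma_p|^2}\Big)\le|\sigma_p|^2\Big(1+\frac1{\operatorname{Re}s_p}\Big),
$$

which is (20).

Each subproblem minimizes the norm of the shifted residual $Ax-z/\rho$ over one block. The first one removes its second coordinate and leaves $\eta q_1$. Suppose that the shifted residual before step $j\ge2$ is $\eta q_{j-1}$. That step minimizes

$$
\|\eta q_{j-1}+(x_j-v_j)a_j\|^2=|\eta|^2\|q_j\|^2+|x_j-v_j+\eta|^2\|a_j\|^2 .
$$

It therefore returns $x_j^+=v_j-\eta$ and leaves $\eta q_j$. This proves (21). ∎

The next result shows that no polynomial of degree $K$ in $\sigma$ can be too small on $\mathcal C$.

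**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. For all $p\ge2$ and $K\ge1$, there are points $s^1,\dots,s^N\in\mathcal C$ and positive numbers $\alpha_1,\dots,\alpha_N$ with sum one such that*

$$
\sum_{\nu=1}^N\alpha_\nu\frac{\operatorname{Re}s_p^\nu}{1+\operatorname{Re}s_p^\nu}\,\big|Q(\sigma(s^\nu))\big|^2\ge\Big[\frac{c_0}{pK}\Big(1+\frac{\log K}{10p}\Big)^{p-2}\Big]^2\tag{23}
$$

*for every real polynomial $Q$ in $p-1$ variables with total degree at most $K$ and $Q(0)=1$.*

*Proof.* Put $h:=1/(pK)$. For $\operatorname{Re}u>-h$, define, using principal logarithms,

$$
\ell(u):=1+\frac{\log(1+u)-\log(h+u)}{10p},\qquad s_j(u):=(h^2-u^2)\,\ell(u)^{2(j-2)}\quad(2\le j\le p).
$$

Then $s(h)=0$, and

$$
\ell(h)=1+\frac1{10p}\log\frac{1+h}{2h}\ge1+\frac{\log K}{10p}.\tag{24}
$$

On the closed right half-plane, $\ell$ is bounded, $\operatorname{Re}\ell\ge1$ and $|\operatorname{Im}\ell|\le\pi/(20p)$. The last bound holds because $1+u$ and $h+u$ lie in a common quadrant.

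*Step 1: the imaginary axis is mapped into $\mathcal C$.* Let $u=\mathrm iy$, so that $h^2-u^2=h^2+y^2>0$. We have

$$
|\arg\ell|\le\frac\pi2\cdot\frac{|\operatorname{Im}\ell|}{|\ell|}\le\frac1{4p|\ell|},
\qquad\text{and hence}\qquad
|\arg s_j|\le\frac1{2|\ell|}\le\frac12 .
$$

Thus $s_2>0$ and $\operatorname{Re}s_j\ge|s_j|/2>0$. For $j\ge3$,

$$
(\operatorname{Im}s_j)^2\le\frac{|s_j|^2}{4|\ell|^2}=\frac{|s_{j-1}||s_j|}4\le\operatorname{Re}s_{j-1}\operatorname{Re}s_j .
$$

This proves (18). It also shows that

$$
W(y):=\frac{\operatorname{Re}s_p(\mathrm iy)}{1+\operatorname{Re}s_p(\mathrm iy)}\ge\frac12\cdot\frac{|s_p(\mathrm iy)|}{1+|s_p(\mathrm iy)|}.\tag{25}
$$

*Step 2: an integral estimate.* For $y\ne0$,

$$
1\le|\ell(\mathrm iy)|\le\exp\Big(\frac{\log(1+y^{-2})+\pi}{20p}\Big).
$$

Hence $|\ell(\mathrm iy)|^{2(j-2)}\le M(y):=2(1+y^{-2})^{1/10}$. The function $t\mapsto\log(1+Mt)/t$ decreases on $(0,\infty)$, so

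$$
\int\log\big(1+|s_j(\mathrm iy)|\big)\,d\mu_h\le\frac h\pi\int_{\mathbb R}\frac{\log(1+y^2M(y))}{y^2}\,dy=:C_0h .\tag{26}
$$

The constant $C_0$ is absolute. It is finite because the integrand is $O(|y|^{-1/5})$ at zero and $O(y^{-2}\log|y|)$ at infinity.

*Step 3: Jensen's inequality.* By (19), the function

$$
G(s):=Q(\sigma(s))\prod_{j=2}^p(1+s_j)^K
$$

extends to a polynomial in $s$ with $G(0)=1$. Apply Lemma 1 to

$$
\varphi(u):=(h+u)\,\ell(u)^{p-2}\,G(s(u)).
$$

We have $\varphi(h)=2h\,\ell(h)^{p-2}$. On the imaginary axis, $|(h+u)\ell(u)^{p-2}|^2=|s_p(u)|$, so (25) gives

$$
|\varphi|^2\le2\,W\,|Q(\sigma(s))|^2\,(1+|s_p|)\prod_{j=2}^p(1+|s_j|)^{2K}.
$$

Take logarithms and integrate. Using Lemma 1, (26) and $(1+2K(p-1))h\le2$, we get

$$
\int\log\big(W\,|Q(\sigma(s))|^2\big)\,d\mu_h\ge\log\big(2h^2\ell(h)^{2(p-2)}\big)-2C_0 .
$$

Concavity of the logarithm now yields

$$
\int W(y)\,\big|Q(\sigma(s(\mathrm iy)))\big|^2\,d\mu_h(y)\ge2e^{-2C_0}h^2\,\ell(h)^{2(p-2)}.\tag{27}
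$$

*Step 4: discretization.* The integrand in (27) is a quadratic form in the coefficients of $Q$. Its matrix is a bounded continuous function of $y$, since $W\le1$ and $|\sigma_j|\le2$. By Lemma 2, the integral of this matrix is a convex combination of its values at finitely many points $y_1,\dots,y_N$. Neither the points nor the weights depend on $Q$. With $s^\nu:=s(\mathrm iy_\nu)$, inequalities (24) and (27) give (23) for $c_0:=e^{-C_0}$. ∎

*Proof of Theorem 2.* Take $s^\nu$ and $\alpha_\nu$ from Proposition 2. Put $\sigma^\nu:=\sigma(s^\nu)$, and let $a_j^\nu$ be the corresponding vectors from Proposition 1. Define

$$
\mathcal X_j:=\mathbb C^N,\qquad\mathcal Z:=(\mathbb C^2)^N,\qquad(A_jx_j)_\nu:=x_{j,\nu}\,a_j^\nu ,
$$

with $f_j\equiv0$ and $c=0$. Each $A_j$ is injective. Let $x_j^0:=0$ for $j<p$, and let

$$
x_{p,\nu}^0:=\chi_\nu:=\frac{R\sqrt{\alpha_\nu}}{\|a_p^\nu\|}.
$$

Then $\sum_j\|A_jx_j^0\|^2=R^2$.

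We claim that for every $x\in\mathcal H^k$ there are real polynomials $P_2,\dots,P_p$ of degree at most $k-1$ such that

$$
x_{j,\nu}=x_{j,\nu}^0+\chi_\nu\sigma_p^\nu P_j(\sigma^\nu)\qquad(2\le j\le p,\ 1\le\nu\le N).\tag{28}
$$

For $k=0$, this holds with $P_j=0$. Since $[a_1^\nu]_1=0$, the representation (28) implies

$$
[(Ax)_\nu]_1=\chi_\nu\sigma_p^\nu Q(\sigma^\nu),\qquad Q(\sigma):=1+\sum_{j=2}^p\sigma_jP_j(\sigma),\tag{29}
$$

where $\deg Q\le k$ and $Q(0)=1$.

Assume the claim for $k$. By (29) and Definition 2,

$$
\big[(Av^{k+1}-w^{k+1}/\rho_{k+1})_\nu\big]_1=\chi_\nu\sigma_p^\nu P(\sigma^\nu)
$$

for one real polynomial $P$ of degree at most $k$ and all $\nu$. The sweep decouples over $\nu$. Hence (21) shows that $x^{k+1}$ has the form (28), with degrees at most $k$. This form is preserved by blockwise real affine combinations, which proves the claim for $k+1$.

Finally, apply (29) to $\bar x^K$. We obtain

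$$
\|A\bar x^K\|^2\ge R^2\sum_{\nu=1}^N\alpha_\nu\frac{|\sigma_p^\nu|^2}{\|a_p^\nu\|^2}\,|Q(\sigma^\nu)|^2 .
$$

Inequalities (20) and (23) give (17). Since (23) holds for all $Q$ simultaneously, it does not matter how the method chose its coefficients. ∎

To combine the two bounds, fix $R,D>0$. Consider all instances of (1) with injective $A_i$, together with starting points $(x^0,0)$, that have a KKT point satisfying

$$
\sum_{i=1}^p\|A_i(x_i^0-x_i^*)\|^2\le R^2,\qquad\|z^*\|\le D .
$$

Define the minimax error

$$
\mathcal E_p(K):=\inf_{\text{sweep methods}}\ \sup_{\text{instances}}\ \big(|F(\bar x^K)-F^*|+D\|A\bar x^K-c\|\big).
$$

**Corollary 2.** *There is an absolute constant $C>1$ such that, for all $p\ge2$ and $K\ge1$,*

$$
C^{-p}\,\frac{RD}K\Big(1+\frac{\log K}p\Big)^{p-2}\le\mathcal E_p(K)\le C^p\,\frac{RD}K\Big(1+\frac{\log K}p\Big)^{p-2}.
$$

*In particular, $\mathcal E_p(K)=\Theta\big(RD(\log K)^{p-2}/K\big)$ for fixed $p$. The last iterate of Algorithm 1 attains this order.*

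*Proof.* The lower bound follows from (17). For the upper bound, run Algorithm 1 with $\mathcal S=0$, $\tau=1/2$, the weights (16) and $\lambda=D/(RL)$. Induction on (6) shows that this is a sweep method. Since $\Delta\le\sqrt2RL$, the bounds (10) give an error of at most $14RDL/(K+1)$. It remains to note that $2+J/p\le3(1+(\log K)/p)$. ∎

**Remark 3.** The optimal order can be attained without knowing $K$. Run the method above repeatedly from $(x^0,0)$ with horizons $1,2,4,\dots$, and return the last iterate of the latest completed run. After $K$ sweeps, that run has length at least $K/4$.

## 5 Extension to cyclic block minimization

Consider the unconstrained problem

$$
\min_x\ \Phi(x):=\sum_{i=1}^pf_i(x_i)+\tfrac12\|Ax-c\|^2 .\tag{30}
$$

A sweep from $(v,0,1)$ is one cycle of exact block minimization of $\Phi$. For $p=2$, Chambolle and Pock [4] showed that Nesterov extrapolation gives the rate $O(1/K^2)$. For more blocks, accelerated methods have been obtained by changing the updates, for example to linearized steps with gradient extrapolation [20] or to greedy block selection with line search [12]. The worst-case computations in [16] indicate that running the randomized accelerated coordinate method in cyclic order loses its rate. Our extrapolation applies directly to exact cyclic minimization.

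**Theorem 3.** *Let $x^*$ solve (30), and suppose that the block minima are attained. Put $t_k:=(k+1)/2$, define $v^k$ by (6) with admissible weights, and obtain $x^k$ by a sweep from $(v^k,0,1)$. Then, with $J:=\lceil\log_2K\rceil$,*

$$
\Phi(x^K)-\Phi(x^*)\le\frac2{(K+1)^2}\sum_{i=2}^p\frac{\|A_i(x_i^0-x_i^*)\|^2}{\omega_i(J)}.\tag{31}
$$

*For fixed $p$ and $\sum_i\|A_i(x_i^0-x_i^*)\|^2\le R^2$, the weights (16) give the rate $O\big(R^2(\log K)^{2(p-2)}/K^2\big)$. No other choice of $v^k\in\mathcal H^{k-1}$ and of an output in $\mathcal H^K$ has a better worst-case order.*

*Proof.* We keep the definitions of $r^k$ and $\hat x^k$ and those in (12), so (13) still holds. The optimality conditions are

$$
A_i^*\big(-r^k+t_k^{-1}(b_p^k-b_i^k)\big)\in\partial f_i(x_i^k).
$$

Expanding the quadratic term in $\Phi$ exactly, we obtain, for $y\in\operatorname{dom}F$,

$$
\Phi(x^k)-\Phi(y)\le\frac1{t_k}\sum_{i=1}^p\langle b_p^k-b_i^k,A_i(x_i^k-y_i)\rangle-\frac12\|A(x^k-y)\|^2 .
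$$

Take $y=x^*$ with weight $t_k$ and, for $k\ge2$, $y=x^{k-1}$ with weight $t_k(t_k-1)$. Put $E_k:=\Phi(x^k)-\Phi(x^*)$. Convexity of the squared norm gives

$$
\begin{aligned}
t_k^2E_k-t_k(t_k-1)E_{k-1}
&\le\langle b_p^k,A(\hat x^k-x^*)\rangle-\tfrac12\|A(\hat x^k-x^*)\|^2-\sum_{i=2}^p\langle b_i^k,u_i^k\rangle\\
&\le\tfrac12\|b_p^k\|^2-\sum_{i=2}^p\langle b_i^k,u_i^k\rangle ,
\end{aligned}
$$

where the term with $E_0$ is absent. Since $t_k(t_k-1)\le t_{k-1}^2$ for $k\ge2$, summation and Lemma 3 prove (31).

On the instance of Theorem 2, we have $\Phi(x)-\min\Phi=\frac12\|Ax\|^2$. The lower bound therefore follows from (17), applied with $w^k=0$ and $\rho_k=1$. ∎

## 6 Applications

### 6.1 Application to robust tensor completion

A convex counterpart of the tensor completion model in [22] is

$$
\min_{\boldsymbol G,\boldsymbol M,\boldsymbol Z}\ \big\{\|\boldsymbol G\|_{\rm TNN}+\kappa\|\boldsymbol M\|_1\ \big|\ \boldsymbol G+\boldsymbol M-\boldsymbol Z=0,\ \boldsymbol Z\in\mathcal B\big\}.
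$$

Here $\|\cdot\|_{\rm TNN}$ is the tensor nuclear norm, $\kappa>0$, and $\mathcal B$ is a nonempty closed convex set of tensors consistent with the observations. If $\mathcal B$ encodes a noise bound or a range of pixel values, none of the three blocks is quadratic, and the sGS analysis of [22] does not apply.

Coercivity gives a solution, and a multiplier exists because both norms are finite everywhere. With $\rho_k:=\lambda t_k$ and $\mathcal S=0$, Step 2 of Algorithm 1 reads

$$
\begin{aligned}
\boldsymbol G^k&=\operatorname{prox}_{\|\cdot\|_{\rm TNN}/\rho_k}\big(v_3^k-v_2^k+z^{k-1}/\rho_k\big),\\
\boldsymbol M^k&=\operatorname{prox}_{\kappa\|\cdot\|_1/\rho_k}\big(v_3^k-\boldsymbol G^k+z^{k-1}/\rho_k\big),\\
\boldsymbol Z^k&=\operatorname{proj}_{\mathcal B}\big(\boldsymbol G^k+\boldsymbol M^k-z^{k-1}/\rho_k\big).
\end{aligned}
$$

These are the three operations of the ordinary three-block ADMM. Corollary 1(a) gives objective error and feasibility violation $O(\log K/K)$. The returned tensors $\boldsymbol G^K$ and $\boldsymbol M^K$ are the direct outputs of singular value thresholding and soft thresholding.

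### 6.2 Application to Dykstra's algorithm

Let $y^*$ be the projection of $c$ onto the intersection of closed convex sets $C_1,\dots,C_p$ whose relative interiors have a common point. The dual of this projection problem is (30), where $A_i$ is the identity and $f_i$ is the support function of $C_i$. It has a solution $x^*$, and $y^*=c-Ax^*$. Cyclic minimization of this dual is Dykstra's algorithm [2].

Since $\frac12\|A(x-x^*)\|^2\le\Phi(x)-\Phi(x^*)$, Theorem 3 with the weights (16) gives

$$
\|(c-Ax^K)-y^*\|=O\Big(\frac{(\log K)^{p-2}}K\Big),
$$

using one projection onto each set per cycle.

This order is optimal under blockwise extrapolation even for linear subspaces. Indeed, take the instance of Theorem 2, set $C_i:=(\operatorname{range}A_i)^\perp$, and project the point $-Ax^0$. In the variables $A_i(x_i-x_i^0)$, the cyclic minimization steps on that instance are exactly Dykstra's steps.

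## 7 Conclusion

Extrapolation and increasing penalty parameters suffice to stabilize and accelerate the directly extended ADMM on general separable convex problems. For $p$ blocks, the best achievable order is $(\log K)^{p-2}/K$, and it is attained at the last iterate. For cyclic block minimization with a quadratic coupling, the best order is the square of this quantity.

Our bounds determine the dependence on $p$ only up to a factor exponential in $p$. When the solution is not unique, we have not proved that the iterates converge to a single point. The results are worst-case statements, and the practical performance of the proposed weights remains to be tested.
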